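\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ep}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\fr}{\mathfrak}
\newcommand{\gR}{\mathfrak R}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{Int}
\newcounter{ss}[section]
\newcommand{\ssun}[1]{\par\medskip\noindent\stepcounter{ss}%
{\bf\arabic{section}.\arabic{ss}~~#1.}\ }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Return times and attainable sets for left invariant\\
control systems on connected Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

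\begin{abstract}
Let $G$ be a connected Lie group whose Lie algebra has no quotient of Bianchi
type IV. We prove that every controllable cone, after being widened by a small
angle $\ep$, reaches each point of the unit ball along a curve of length at
most $\ep^{-d}$, where $d$ depends only on $G$. For all other connected Lie
groups the best uniform bound is exponential in $1/\ep$. For convex generating
cones on a semidirect product $H\rtimes\R$ which have sufficiently high contact
with the Lie algebra of $H$, we deduce a criterion for the attainable set to be
a halfspace. A finite degree of contact is enough for this criterion if and
only if $H$ has no quotient of type IV.
\end{abstract}

\section{Introduction}
Let $G$ be a connected Lie group of positive dimension with Lie algebra
$\fr g$, and let $C\subseteq\fr g$ be a cone, not necessarily convex. The
\emph{velocity} of a Lipschitz curve $\gamma$ in $G$ is
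$\gamma^{-1}\gamma'\in\fr g$. We call $\gamma$ a \emph{$C$-curve} if its
velocity lies in $C$ almost everywhere. The points joined to the identity $e$
by $C$-curves starting at $e$ form a semigroup. Its closure is the
\emph{attainable set} $\gR(C)$, and $C$ is \emph{controllable} if $\gR(C)=G$.
Fix a euclidean norm on $\fr g$ and widen the cone:
$$C_\ep=\{t(p+y):\ t\ge0,\ p\in C,\ |p|=1,\ |y|\le\ep\}.$$
Our question is the following. If all we know about $C$ is that it is
controllable, how long a $C_\ep$-curve is needed to reach a given point, or to
return to $e$? Compactness gives some bound independent of $C$, but says
nothing about its growth as $\ep\to0$.

Criteria of controllability were found by Hilgert, Hofmann and Lawson
\cite{HHL} for nilpotent groups and by Lawson \cite{La} for solvable ones. For
semisimple groups with finite center, controllability is governed by the action
on flag manifolds \cite{ST}. These results are qualitative. Gichev \cite{Gi}
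obtained a quantitative one for nilpotent groups of step $s>2$, by means of
Carnot--Carath\'eodory metrics. If $x$ lies in the $k$-th term of the lower
central series, where $k=s$ or $s-1$, he constructs closed curves of length
$O(\ep^{-k/(k-1)})$ whose velocity stays within $\ep$ of $x$. He also shows
what such estimates are good for. Consider a convex cone on a semidirect
product of $\R$ and a nilpotent group, touching the nilpotent ideal at a point
of the last term of this series. Under some invariance assumptions, its
attainable set is a whole halfspace once a degree of contact exceeds $s/(s-1)$.

We decide, for every connected Lie group, whether the growth is polynomial. The
only obstruction is the three-dimensional algebra of Bianchi type IV,
\begin{equation}\label{j}
\fr j:\qquad [S,X]=X,\qquad [S,Y]=X+Y,\qquad [X,Y]=0.
\end{equation}
If $\fr j$ is not a quotient of $\fr g$, the required length is polynomial in
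$1/\ep$, uniformly over all controllable cones. If it is a quotient, the best
uniform bound lies between $e^{c'/\ep}$ and $e^{c/\ep}$ (Theorem~\ref{cones}).
This follows from a statement about products (Theorem~\ref{words}). For
matrices it reads: if some product of elements of a compact set
$\Omega\subset SL(n,\R)$ is the identity, then so is a product of at most
$\ep^{-d(n)}$ matrices which are $\ep$-close to $\Omega$, for all small $\ep$.

As a consequence, a halfspace theorem of Gichev's kind holds on every
semidirect product of $\R$ and a connected Lie group, with faces of any
dimension, under a sufficiently high contact along the face
(Theorem~\ref{half}). On semisimple groups with finite center the polynomial
bound extends to the attainable set of any cone, controllable or not
(Corollary~\ref{semi}). We do not find the least exponent $d(G)$, and in the
special situation of \cite{Gi} our exponents and contact assumptions are worse
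than those given there. However, no exponent serves for all groups, even for
all semisimple ones, infinite center being allowed (Theorem~\ref{large}).

The proof uses no criterion of controllability. It starts from a closed curve
of unknown length and builds a short one out of its pieces. Perturbations which
simplify a long product of matrices are familiar in dynamics, notably from the
work of Bonatti, D\'\i az and Pujals \cite{BDP}. Without perturbations, it is
undecidable whether a finitely generated subsemigroup of $SL(4,\Z)$ contains
$e$ \cite{BP}. A polynomial--exponential dichotomy for a different invariant of
Lie groups, the Dehn function, is due to Cornulier and Tessera \cite{CT}; like
them, we work with weights in a cocompact amenable subgroup. From \cite{Gi} we
take the use of distortion in nilpotent groups, the lift to a free nilpotent
group, and the passage from return times to contact. Two combinatorial tools
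come from \cite{Ra,EW} and \cite{GPT}.

\section{Preliminaries and statement of the results}
\ssun{Products and curves}
The norm on $\fr g$ defines a left invariant Riemannian metric. Let $|g|$ be
the distance from $e$ to $g$, and $B(r)$ the open ball of radius $r$ at $e$, so
that $B(r)B(s)=B(r+s)$. For $\Omega\subseteq G$ put $\Omega_\ep=\Omega B(\ep)$
and define the \emph{return time}
$$\tau(\Omega)=\inf\{n\ge1:\ e\in\Omega^n\}\le\infty .$$
For cones we have $(C_\ep)_\ep\subseteq C_{3\ep}$ if $\ep<1$. Suppose that
$\gamma:[0,t_0]\to G$ has speed at most $2$, that $t_0\le1$, and that $|y|\le1$.
The curve
\begin{equation}\label{corr}
t\mapsto\gamma(t)\exp(ty/t_0)
\end{equation}
ends at $\gamma(t_0)\exp y$, and its velocity differs from that of $\gamma$ by
$O(|y|/t_0)$.

\ssun{Regular and exceptional groups}
We call $G$ \emph{exceptional} if $\fr j$ is a quotient of $\fr g$, and
\emph{regular} otherwise. Nilpotent, reductive and perfect groups are regular.
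The only $\ad$-semisimple element of $\fr j$ is $0$, while $\ad S$ is not
nilpotent. Hence, by the Jordan decomposition, every group locally isomorphic
to a real linear algebraic group is regular.

\ssun{A cocompact subgroup}
In this subsection and the next, $G$ has no nontrivial central torus. Then its
nilradical is closed and simply connected. Take a Levi decomposition
$\fr g=\fr s+\fr s_c+\fr r$, where $\fr s_c$ is compact semisimple, $\fr s$ is
semisimple without compact ideals, and $\fr r$ is the radical. Take an Iwasawa
decomposition $\fr s=\fr k_s+\fr a_s+\fr n_s$ and put
$$\fr q=\fr a_s+\fr n_s+\fr r,\qquad \fr p=\fr s_c+\fr q,\qquad
\fr u=[\fr p,\fr q].$$
Let $G'$ be the quotient of $G$ by the closed connected normal subgroup with
Lie algebra $\fr s_c+\fr r$. The connected subgroup $P_0$ with Lie algebra
$\fr p$ is the preimage of the solvable Iwasawa subgroup of $G'$, so it is
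closed. Since linear semisimple groups have finite center, some central
subgroup $Z\cong\Z^k$ of $G$ maps isomorphically onto a subgroup of finite
index in the center of $G'$. Therefore
$$P=P_0\times Z$$
is closed and cocompact in $G$. The group $U=\exp\fr u$ lies in the semidirect
product of $\exp\fr n_s$ and the nilradical. Hence it is a closed, simply
connected, nilpotent normal subgroup of $P$. The algebra $\fr p/\fr u$ is the
sum of $\fr s_c$ and its center, so
$$A:=P_0/U=K\times\R^r,\qquad K\ \text{compact and connected}.$$

Let $\fr l_1$ be a Cartan subalgebra of the centralizer of $\fr s_c$ in
$\fr q$, and put $\fr l=\fr s_c\oplus\fr l_1$. Every finite-dimensional
$\fr l$-module has a Fitting decomposition: it is the direct sum of a submodule
whose composition factors are all trivial and a submodule with no trivial
composition factor. For $\fr q$ this is $\fr q=\fr l_1\oplus\fr q'$, where
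$\fr q'=[\fr l,\fr q']\subseteq\fr u$. For $\fr u$ it is
$\fr u=\fr m\oplus\fr q'$, where $\fr m=\fr l\cap\fr u$. Projecting the equality
$\fr u=[\fr l_1,\fr l_1]+\fr q'+[\fr q',\fr q']$ to $\fr m$, we get
\begin{equation}\label{m}
[\fr l_1,\fr l_1]\subseteq\fr m\subseteq[\fr l_1,\fr l_1]+[\fr u,\fr u].
\end{equation}
The algebra $\fr l$ is its own normalizer in $\fr p$. So the corresponding
connected subgroup $L$ is closed, $L\cap U=\exp\fr m$, and $P_0=UL$. Put
$$V=\fr u/(\fr m+[\fr u,\fr u]).$$
This is an $A$-module without trivial composition factors. The quotient of
$P_0$ by $\exp(\fr m+[\fr u,\fr u])$ is $V\rtimes A$, with $L$ mapping onto the
factor $A$. We extend the quotient map trivially to $Z$ and write it as
$p\mapsto(b(p),\bar p)$. Thus
\begin{equation}\label{cocycle}
b(pp')=b(p)+\bar p\,b(p'),\qquad b(L)=0 .
\end{equation}

\ssun{Weights}
Group the generalized weight spaces of $\fr l_1$ according to the real parts of
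the weights. This gives $L$-invariant decompositions
$$\fr u=\bigoplus\fr u_\al,\qquad V=\bigoplus V_\al,\qquad
[\fr u_\al,\fr u_\be]\subseteq\fr u_{\al+\be},\qquad \fr m\subseteq\fr u_0 .$$
From now on a \emph{weight} is one of these real parts $\al$. It defines a
homomorphism $A\to\R$, and hence a homomorphism $P\to\R$ trivial on $Z$; both
are denoted by $\al$. The representation $e^{-\al}\Ad$ of $L$ on $\fr u_\al$ is
block triangular with orthogonal diagonal blocks. Also, the quotient of $L$ by
a compact normal subgroup is a simply connected nilpotent group, into which
$\exp\fr m$ injects. Hence, if $l$ is a product of $n$ elements of a fixed
compact subset of $L$, then
\begin{equation}\label{poly}
\bigl\|(e^{-\al(l)}\Ad l|_{\fr u_\al})^{\pm1}\bigr\|\le cn^d,
\qquad\text{and}\qquad |\log l|\le cn^d\ \text{ if }l\in U,
\end{equation}
where $d$ depends only on $G$. For $a\in A$ let $\hat a$ be the operator
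$e^{-\al(a)}a$ on $V_\al$. Then $\|\hat a^{\pm1}\|\le c(1+|a|)^d$.

Let $V_\al=V_\al^+\oplus V_\al^-$ be the Fitting decomposition for the
representation $a\mapsto\hat a$, which is unipotent on $V_\al^+$. Note that
$V_0^+=0$. A functional on $V_\al^+$ is extended to $V$ by zero on the other
summands. It is an \emph{eigenfunctional} if it is invariant under all
$\hat a$. We call the weight $\al$ \emph{exceptional} if some functional on
$V_\al^+$ is invariant under $\ker\al\subset A$ but is not an eigenfunctional.

\ssun{Degree of contact}
Let $H$ be a connected Lie group with Lie algebra $\fr h$, and let
$G=H\rtimes\R$. Denote by $\chi$ both the projection $G\to\R$ and its
differential. The inequality $\chi\ge0$ defines halfspaces $G^+$ and $\fr g^+$.
Let $C\subseteq\fr g^+$ be a closed convex cone which is \emph{generating},
that is, has interior points, and suppose that the face $F=C\cap\fr h$ is not
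$\{0\}$. For an increasing function $\eta$, we say that $C$ has \emph{contact
at least $\eta$ along $F$} if
$$\dist(p+y,C)=O(\eta(|y|))\qquad\text{as }y\to0\text{ in }\fr h,$$
uniformly over unit vectors $p\in F$. This adapts the definition in \cite{Gi}.
The cones $F_\ep$ are taken inside $\fr h$.

\ssun{Statement of the main results}
All Lie algebras carry fixed euclidean norms.

\begin{theorem}\label{words}
Let $G$ be a connected Lie group. There is $d=d(G)$, and for each compact
$Q\subset G$ there are $c,\ep_0>0$, such that for all $\Omega\subseteq Q$ with
$\tau(\Omega)<\infty$ and all $\ep<\ep_0$
$$\tau(\Omega_\ep)\le\ep^{-d}\ \text{ if $G$ is regular},\qquad
\tau(\Omega_\ep)\le e^{c/\ep}\ \text{ if $G$ is exceptional}.$$
If $G$ is exceptional, there are $g\in G$ and $c'>0$ such that
$e^{c'/\ep}\le\tau(gB(\ep))<\infty$ for all small $\ep$.
\end{theorem}

\begin{theorem}\label{cones}
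Let $G$ be a connected Lie group. There are $d,c,\ep_0>0$ such that for every
controllable cone $C$, every $\ep<\ep_0$ and every $g\in G$, some nonconstant
$C_\ep$-curve from $e$ to $g$ has length at most
$$\ep^{-d}(1+|g|)\ \text{ if $G$ is regular},\qquad
e^{c/\ep}(1+|g|)\ \text{ if $G$ is exceptional}.$$
If $G$ is exceptional, there is $c'>0$ such that for each small $\ep$ some
controllable convex cone $C$ has no nonconstant closed $C_\ep$-curve shorter
than $e^{c'/\ep}$.
\end{theorem}

\begin{theorem}\label{half}
For each connected Lie group $H$ there is $a>0$ with the following property.
Let $G=H\rtimes\R$, $C$ and $F$ be as in Subsection~2.5. Suppose that the
contact of $C$ along $F$ is at least $\ep^a$ if $H$ is regular, and at least
$e^{-a/\ep}$ if $H$ is exceptional. Then
\begin{equation}\label{crit}
\gR(C)=G^+\iff F_\ep\text{ is controllable in $H$ for every }\ep>0 .
\end{equation}
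If $H$ is exceptional, then \eqref{crit} fails on $H\times\R$ for a cone whose
face is a ray and whose contact is at least $e^{-a'/\ep}$ for some $a'>0$.
\end{theorem}

\section{Quantitative controllability: upper bounds}
We begin with a rough form of the estimate in \cite{Gi}, valid for all elements
of the commutator subgroup.

\begin{lemma}\label{nil}
Let $N$ be a simply connected nilpotent Lie group whose Lie algebra is
generated by subspaces $\fr v_1,\dots,\fr v_m$. Let $0<\de\le1\le\Theta$, and
let $z\in[N,N]$ and $g_1,\dots,g_m\in N$ have logarithms of norm at most
$\Theta$. Put
$$\mathcal Y=\{g_i\exp(x)g_i^{-1}:\ 1\le i\le m,\ x\in\fr v_i,\ |x|\le\de\}.$$
Then $y_1zy_2z\cdots y_Mz=e$ for some $y_t\in\mathcal Y$ and
$1\le M\le c(\Theta/\de)^d$, where $c,d$ depend only on $N$ and the $\fr v_i$.
\end{lemma}
\begin{proof}
Let $N^j$ be the lower central series, and suppose that $z\in N^j$, $j\ge2$.
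Modulo $N^{j+1}$ the element $z$ is central, and $j$-fold commutators are
multilinear functions on $N/N^2$. So, modulo $N^{j+1}$, the element $z^{-M}$ is
a product of a bounded number of $j$-fold commutators of elements
$g_i\exp(x)g_i^{-1}$ with $x\in\fr v_i$ and $|x|\le c(M\Theta)^{1/j}$. It is
therefore a product of at most $c(M\Theta)^{1/2}/\de$ elements of $\mathcal Y$.
This number is less than $M$ for a suitable $M\le c\Theta/\de^2$. Since
$e\in\mathcal Y$, we obtain $z'=zy_2z\cdots y_Mz\in N^{j+1}$. By the
Campbell--Hausdorff formula, $|\log z'|\le c(\Theta/\de)^d$. Repeat the
argument with $z'$ until the series reaches $\{e\}$.
\end{proof}

Until the end of Lemma~\ref{assembly}, the group $G$ has no central torus,
$\Omega\subseteq Q$, and $\omega_1\cdots\omega_n=e$ for some
$\omega_t\in\Omega$. The letter $c$ stands for positive constants depending
only on $G$ and $Q$, and $d$ for constants depending only on $G$. The number
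$\ep$ is small in terms of $G$ and $Q$. A quantity is \emph{polynomially
bounded} if it is at most $c\ep^{-d}$. None of these bounds may depend on $n$.

Since $P$ is cocompact, a fixed compact set contains points
$k_1=e,k_2,\dots,k_\nu$, with $\nu$ polynomially bounded, such that
$\bigcup Pk_i$ is $\ep$-dense in $G$. We regard $1,\dots,\nu$ as vertices of a
directed graph. There is an \emph{edge} from $i$ to $j$ with \emph{label}
$p\in P$ whenever
\begin{equation}\label{edge}
k_i^{-1}pk_j\in\Omega_{c\ep}.
\end{equation}
The labels lie in a fixed compact set. To \emph{modify} an edge is to multiply
its label, on either side, by an element of $P$ at distance $O(\ep)$ from $e$.
This preserves \eqref{edge} with a larger $c$. Each edge will be modified only
a bounded number of times, and we enlarge $c$ without further comment.

The label of a walk is the product of the labels of its edges. A closed walk of
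length $m\ge1$ with label $e$ shows that $\tau(\Omega_{c\ep})\le m$.
Conversely, a sequence $g_t\in G$ with $g_{t-1}^{-1}g_t\in\Omega_{c\ep}$ can be
\emph{traced} by a walk: choose points $q_tk_{j_t}$, $q_t\in P$, within
$O(\ep)$ of $g_t$, and take the vertices $j_t$ and the labels
$q_{t-1}^{-1}q_t$. Tracing $g_t=k_i\omega_1\cdots\omega_t$ with $q_0=q_n=e$ and
$j_0=j_n=i$, we get a closed walk at any given vertex $i$ with label $e$. We
call it the \emph{long walk} at $i$.

A \emph{loop} is a nonempty closed walk with label in $U$. If a walk $w$ has
edge labels $p_1,\dots,p_m$, its \emph{$\al$-heights} are the numbers
$\al(p_1\cdots p_t)$, $0\le t\le m$. Their maximum is denoted by $h_\al(w)$. We
put $b(w)=b(p_1\cdots p_m)$ and write $b_\al(w)$ for its component in $V_\al$.

\begin{lemma}\label{size}
Let $w$ be a loop of length $m$ with label $z$.
\begin{itemize}
\item[\rm(i)] We have $z=\exp x_1\cdots\exp x_{m+1}$, where the component of
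each $x_t$ in $\fr u_\al$ has norm at most $cm^de^{h_\al(w)}$. In particular,
$|b_\al(w)|\le cm^{d+1}e^{h_\al(w)}$.
\item[\rm(ii)] For each weight $\al$ there is an initial subproduct $u_\al$ of
the product in {\rm(i)} with the following property. For any $x\in\fr u_\al$
with $|x|\le\ep m^{-d}e^{h_\al(w)}$, modifying one edge changes the label to
$u_\al\exp(x)u_\al^{-1}z$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $p_t=\exp(y_t)l_tz_t$ with bounded $y_t\in\fr u$, $l_t\in L$, $z_t\in Z$.
Since $z\in U$, we have $z_1\cdots z_m=e$ and $l_1\cdots l_m\in\exp\fr m$. Put
$x_t=\Ad(l_1\cdots l_{t-1})y_t$ for $t\le m$, and
$x_{m+1}=\log(l_1\cdots l_m)$. Then (i) follows from \eqref{poly}. For (ii),
choose $t\ge1$ at which the $\al$-height is maximal. Multiply $p_t$ on the
right by $\exp(\Ad(l_1\cdots l_t)^{-1}x)$. This is a modification by
\eqref{poly}, and it has the stated effect with
$u_\al=\exp x_1\cdots\exp x_t$.
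\end{proof}

The next lemma combines the removal of cycles, as in \cite{Ra}, with the
Steinitz lemma, as in \cite{EW}. The latter says that vectors of norm at most
$1$ in $\R^m$ with zero sum can be ordered so that all partial sums have norm
at most $m$.

\begin{lemma}\label{transit}
There is a polynomially bounded $\ell_0\ge1/\ep$ with the following property.
For any vertices $i,j$ and any $x\in P/U=A\times Z$, there is a nonempty walk
from $i$ to $j$ with label in the class $x$ and length at most $\ell_0(1+|x|)$.
For each weight $\al$, its $\al$-heights are at most $|\al(x)|+\ell_0$ in
absolute value.
\end{lemma}
\begin{proof}
We first find a loop of polynomially bounded length at any vertex $i$. Project
the labels of the long walk at $i$ to $\R^r\times\Z^k$. Modify the edges so as
to round all partial sums to $\ep\Z^r\times\Z^k$. After rescaling, each edge
carries a vector of $\Z^{r+k}$ of norm at most $c/\ep$, and these vectors sum
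to zero.

Mark the initial moment and one visit to each other vertex met by the walk. The
marks cut the walk into at most $\nu$ arcs. As long as an arc has more than
$\nu$ edges, delete from it a closed subwalk of at most $\nu$ edges. There
remains a nonempty closed walk $w_0$ of length at most $\nu^2$ which meets the
same vertices. So any of the deleted pieces can be inserted into it again.

The sums carried by $w_0$ and by the deleted pieces form a family of integer
vectors with zero sum and with norms at most $c\nu^2/\ep$. Choose a smallest
subfamily which has zero sum and includes the vector of $w_0$. It has no proper
nonempty subfamily with zero sum. Hence, in the order given by the Steinitz
lemma, its nonempty partial sums are distinct integer points of a ball of
polynomially bounded radius. Inserting the chosen pieces into $w_0$, we get a
closed walk of polynomially bounded length whose label has image $\kappa_0$ in
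$K\subset A\times Z$. For balls of a bi-invariant metric on $K$ we have
$(\kappa_0B_K(\ep))^m=\kappa_0^mB_K(m\ep)=K$ with some $m\le c/\ep$. So $m$
copies of this walk, each modified once, form a loop.

Now let $x$ be the class of an element $p$ of a fixed compact subset of $P$.
Follow a path of bounded length from $k_i$ to $pk_j$. This gives a sequence of
at most $c/\ep$ points $q_sk_{i_s}$, beginning with $k_i$ and ending with
$pk_j$, in which neighbours are within $3\ep$ of each other. Take the loop just
constructed at $i_s$, redirect its last edge to $i_{s+1}$, and multiply the
label of this edge on the right by $q_s^{-1}q_{s+1}$. Condition \eqref{edge} is
preserved. The concatenation of these walks leads from $i$ to $j$, has label in
$pU$, and has polynomially bounded length.

Finally, any $x$ is a product of at most $c(1+|x|)$ bounded factors whose
partial products project to a straight segment in $\R^r$. Concatenate the walks
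for these factors.
\end{proof}

The main task is to find a short loop $w$ with $b(w)=0$. Removal of cycles does
not achieve this, because the terms of $b_\al(w)$ are weighted by exponentials
of the heights. We use instead the decomposition of flows with gains, which is
classical in network optimization; see \cite{GPT}. Suppose that each edge of a
finite directed graph carries two real numbers $s,f$. Given a walk with edges
carrying $s_t,f_t$, choose numbers $\si_t$ with $\si_t-\si_{t-1}=s_t$. The
\emph{value} of the walk is $\sum e^{\si_{t-1}}f_t$; it is defined up to a
positive factor. The \emph{rise} of a finite walk is $\sum s_t$.

\begin{lemma}\label{flow}
Suppose that some nonempty closed walk has rise $0$ and value $0$. Then there
is a walk with nonpositive value of one of the following two kinds:
\begin{itemize}
\item[\rm(i)] a simple cycle of rise $0$;
\item[\rm(ii)] a two-sided infinite walk $\cdots w_+w_+w_0w_-w_-\cdots$, where
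$w_+$ and $w_-$ are simple cycles of positive and negative rise, and $w_0$ is a
simple path, possibly empty.
\end{itemize}
\end{lemma}
\begin{proof}
A \emph{flow} is a function $m\ge0$ on edges such that, at every vertex, the
sum of $m$ over outgoing edges equals the sum of $e^sm$ over incoming edges.
The given walk, and any walk of kind (i) or (ii), defines a flow: assign to an
edge the sum of $e^{\si_{t-1}}$ over the moments $t$ at which it is used. The
value of the walk is $\sum mf$. So it suffices to write each flow as a positive
combination of flows of kinds (i) and (ii). By subtraction and induction on the
support, it is enough to find such a walk in the support of any nonzero flow.

In this support, choose a strongly connected component $\Gamma_+$ which no edge
enters, and a component $\Gamma_-$, reachable from it, which no edge leaves.
Both contain edges. Suppose that all cycles in $\Gamma_+$ have negative rise.
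Then there is a function $\varphi$ on its vertices with
$s+\varphi(j)<\varphi(i)$ on each of its edges $i\to j$. Multiply the flow
equation at $i$ by $e^{\varphi(i)}$ and sum over $\Gamma_+$. The outgoing side
is strictly larger than the incoming side, a contradiction. So $\Gamma_+$ has a
simple cycle of rise $\ge0$. In the same way, $\Gamma_-$ has one of rise
$\le0$. Either one of these is of kind (i), or together with a connecting path
they give a walk of kind (ii).
\end{proof}

For a nonzero eigenfunctional $\mu$ on $V_\al^+$, formula \eqref{cocycle} shows
that $p\mapsto(\al(p),\mu b(p))$ maps $P$ homomorphically onto the group of
affine maps $\xi\mapsto e^s\xi+f$ of the line.

\begin{lemma}\label{exc}
If some weight $\al$ is exceptional, then $G$ is exceptional. Moreover, for
each nonzero eigenfunctional $\mu$ on $V_\al^+$, the homomorphism
$(\al,\mu b)$ extends to $G$.
\end{lemma}
\begin{proof}
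We claim that a homomorphism $\psi$ from $\fr p$ to a solvable algebra extends
to $\fr g$ if $\psi(\fr a_s)=0$. Indeed, its kernel contains $\fr s_c$,
$[\fr s_c,\fr r]$, and all nonzero weight spaces of $\fr a_s$ in $\fr p$, in
particular $\fr n_s$. A nontrivial irreducible $\fr s$-module is generated
under $\fr n_s$ by its lowest weight space, and this weight is nonzero because
$\fr s$ has no compact ideals. So the kernel also contains $[\fr s,\fr r]$, and
we may extend $\psi$ by zero on $\fr s$.

On the functionals on $V_\al^+$ which are invariant under $\ker\al$, the
operator $\hat a$ acts as $e^{\al(a)D}$, where $D\ne0$ is nilpotent. Choose
such a functional $\la$ with $\la D\ne0$ and $\la D^2=0$. The functions
$\al,\la b,\la Db$ define a homomorphism of $P_0$ whose differential $\psi$
maps $\fr p$ onto $\fr j$. Elements of $\fr a_s$ are $\ad$-semisimple, so
$\psi(\fr a_s)=0$. Thus $G$ is exceptional, and $\al(\fr a_s)=0$.

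The differential of $(\al,\mu b)$ is onto, and therefore sends $\fr a_s$ to
$\ad$-semisimple translations, that is, to $0$. So it extends to $\fr g$. The
affine group has trivial center. Hence the extension integrates to a
homomorphism of $G$, which is trivial on $Z$.
\end{proof}

\begin{lemma}\label{mountain}
Let $\mu$ be an eigenfunctional on $V_\al^+$ with $\frac12\le|\mu|\le2$. There
are a two-sided infinite walk with edge labels $p_t$ and numbers $\si_t$ with
$\si_t-\si_{t-1}=\al(p_t)$, $t\in\Z$, such that
$$\max\si_t=0,\qquad \si_t\le c\nu-\ep|t|/\nu,\qquad
\sum e^{\si_{t-1}}\mu b(p_t)\le-\frac\ep c\sum e^{\si_t}.$$
If $\al$ is exceptional, we can arrange in addition that
$\sum e^{\si_t/2}\le c\sum e^{\si_t}$.
\end{lemma}
\begin{proof}
Recall that $\al\ne0$. When constructing a long walk, choose the $q_t$ so that
$\al(q_t)\in\ep\Z$. Give an edge with label $p$ the numbers $s=\al(p)$ and
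$f=\mu b(p)$. The long walk has rise $0$ and value $\mu b(e)=0$. So
Lemma~\ref{flow} applies to the finite graph formed by its edges.

In case (ii), the rises of $w_\pm$ are at least $\ep$ in absolute value. In
case (i), choose $l\in L$ with $\al(l)=\ep$ and $|l|=O(\ep)$. Form $w_\pm$ by
multiplying the last label of the cycle on the right by $l^{\pm1}$. This does
not change any $f$, so $\cdots w_+w_+w_-w_-\cdots$ has nonpositive value. In
both cases, multiply every label on the left by an element $u\in U$ with
$\mu b(u)=-\ep$ and $|u|=O(\ep)$. Each $f$ decreases by $\ep$. Count time from
the end of the last $w_+$ and normalize the $\si_t$ to have maximum $0$. This
proves the first assertion.

Now let $\al$ be exceptional. By Lemma~\ref{exc}, the functions $s$ and $f$ are
defined on all of $G$. Move the partial products of $\omega_1\cdots\omega_n$ by
$O(\ep)$ so that $s$ takes values in $\ep\Z$ on them. Regard the resulting
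factors as the edges of a graph with one vertex, and repeat the argument. This
time $w_\pm$ are single elements of $\Omega_{c\ep}$ and $w_0$ is empty. The
partial products $g_t$, $t\in\Z$, with $g_0=e$, satisfy $s(g_t)=-s_1|t|$ for
$t\le0$ and $s(g_t)=-s_2t$ for $t\ge0$, where $s_1,s_2\ge\ep$. Summing
geometric series, we get $\sum e^{s(g_t)/2}\le c\sum e^{s(g_t)}$. Trace the
sequence $g_t$ by a walk. Since $g_t^{-1}q_t$ is bounded,
$$s(q_t)-s(g_t)=O(1),\qquad f(q_t)-f(g_t)\to0\ \text{ as }|t|\to\infty.$$
So the heights change by $O(1)$, and the value $\lim(f(g_t)-f(g_{-t}))$ does
not change. All the assertions follow.
\end{proof}

Put $T=1$ and $\Lambda=1/\ep$ if $G$ is regular. Put $T=c_0/\ep$ and
$\Lambda=e^T$ if $G$ is exceptional; the large constant $c_0$ is chosen in the
next proof.

\begin{lemma}\label{negative}
For each nonzero functional $\la$ on $V_\al^+$ there are a loop $w$ at the
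vertex $1$ and an element $a\in A$ such that
$$\la(a\,b(w))<0,\qquad -T\le\al(a)+h_\al(w)\le0 .$$
The length of $w$ and $|a|$ are polynomially bounded, uniformly in $\la$.
\end{lemma}
\begin{proof}
We first move $\la$ close to an eigenfunctional. Choose linear coordinates
$a_1=\al,a_2,\dots,a_r$ on $\R^r$. On $V_\al^+$ we have
$\hat a=\exp\sum a_iD_i$ with commuting nilpotent operators $D_i$. Let
$T'\ge T$ be a large polynomially bounded number, to be fixed at the end. Let
$a^*$ be a point at which $|\la\hat a|$ is maximal on the box
$$-T\le a_1\le0,\qquad |a_i|\le T'\quad(i\ge2),$$
and let $\la_1$ be $\la\hat a^*$ divided by its norm. The map
$a\mapsto\la\hat a$ is polynomial of bounded degree. So Markov's inequality for
derivatives of polynomials gives $|\la_1D_1|\le c/T$ and $|\la_1D_i|\le c/T'$
for $i\ge2$. Hence there is a functional $\la_2$, invariant under $\ker\al$,
with $|\la_2-\la_1|\le c/T'$. If $\al$ is not exceptional, then $\mu=\la_2$ is
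an eigenfunctional. If it is exceptional, then $|\la_2D_1|\le c/T$, so there is
an eigenfunctional $\mu$ with
\begin{equation}\label{close}
|\la_2e^{\si D_1}-\mu|\le cT^{-1}(1+|\si|)^d,\qquad\si\in\R .
\end{equation}
In both cases $\frac12\le|\mu|\le2$.

Take the walk of Lemma~\ref{mountain} for $\mu$, and measure heights by the
numbers $\si_t$. Say that an edge with label $p$ starting at height $\si\le0$
\emph{contributes} $e^\si\la_2e^{\si D_1}b(p)$. This is at most $ce^{\si/2}$ in
absolute value. The total contribution of the walk is at most $-\ep/c$. For
exceptional $\al$ this holds when $c_0$ is large enough, since by \eqref{close}
and Lemma~\ref{mountain} the error made in replacing $\la_2e^{\si D_1}$ by
$\mu$ is at most $cT^{-1}\sum e^{\si_t}$.

Next we turn the walk into a loop. Put $h=4\ell_0$. Keep the shortest segment
which contains all moments of height greater than $-h$ and whose two ends have
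height at most $-h$. Its length is polynomially bounded, and its ends have
height $-h+O(1)$. The discarded edges contribute at most
$ce^{-h/4}\sum e^{\si_t/4}=o(\ep)$ in absolute value. By Lemma~\ref{transit},
precede the segment by a walk from the vertex $1$ with label in $U$, and follow
it by a walk to the vertex $1$ which makes the total label belong to $U$. The
class $x$ required for the latter is polynomially bounded and has
$\al(x)=O(1)$. So both added walks have polynomially bounded length and stay
below the height $-h/2$. They also contribute $o(\ep)$.

Let $w$ be the resulting loop, and let $a'\in\R^r$ have coordinates
$(\si,0,\dots,0)$, where $\si$ is its initial height. Then
$$\al(a')+h_\al(w)=0,\qquad\la_2(a'b(w))\le-\ep/c .$$
By Lemma~\ref{size}(i), $|a'b_\al(w)|$ is polynomially bounded. None of these
bounds depends on $T'$. So a large enough polynomially bounded $T'$ gives
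$\la_1(a'b(w))<0$. Take $a=a^*a'$.
\end{proof}

\begin{lemma}\label{family}
For each weight $\al$ there is a family $\mathcal F_\al$ of at most $c$ triples
$(w,a,m)$ with the following properties. Each $w$ is a loop at the vertex $1$,
$a\in A$, and $m>0$. The length of $w$ and $|a|$ are polynomially bounded, and
$$\sum m=1,\qquad\sum m\,a\,b_\al(w)=0,\qquad -T-c\le\al(a)+h_\al(w)\le c .$$
\end{lemma}
\begin{proof}
Suppose that $V_\al^+\ne0$. By separation, $0$ lies in the convex hull of the
$V_\al^+$-components of the vectors $a\,b(w)$ given by Lemma~\ref{negative}.
Carath\'eodory's theorem then gives a family for which
$\sum m\,a\,b_\al(w)\in V_\al^-$. If $V_\al^+=0$, take instead a single loop
from Lemma~\ref{transit} and a polynomially bounded $a$ with
$\al(a)=-h_\al(w)$.

On a composition factor of $V_\al^-$, the operators $\hat a$ form a bounded
group without nonzero fixed vectors. The mean of its closure is the zero
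operator. This mean lies in the relative interior of the closed convex hull,
and hence in the convex hull of the group itself. So some finite positive
combination of elements of $A$ annihilates the factor. Multiply such
combinations along a composition series and normalize. We get a convex
combination $\sum\theta_ja^{(j)}$, depending only on $G$ and $\al$, which
annihilates $V_\al^-$. Replace each triple $(w,a,m)$ by the triples
$(w,a^{(j)}a,\theta_jm)$.
\end{proof}

The family $\mathcal F_\al$ is balanced in $V_\al$ only. We now translate and
repeat the families in such a way that, in each $V_\al$, the family
$\mathcal F_\al$ outweighs all the others.

\begin{lemma}\label{assembly}
There is a loop $W$ of length at most $c\Lambda^d$ with $b(W)=0$.
\end{lemma}
\begin{proof}
If $V=0$, use Lemma~\ref{transit}. Otherwise, identify weights with vectors of
$\R^r\subseteq A$ by means of the scalar product, and put
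$\Delta=1+\max|\al|^2$. For parameters $R,\kappa\ge1$ define
$$x_\be=R\frac\be{|\be|}+2\kappa\be\quad(x_0=0),\qquad
M_\be=e^{\kappa(\Delta-|\be|^2)},\qquad E_\be=e^{\be(x_\be)}.$$
We can fix a polynomially bounded $R$, independent of $\kappa$, such that for
all weights $\al,\be$ and all $(w,a,m)\in\mathcal F_\be$
\begin{equation}\label{key}
h_\al(w)\le R|\al|,\qquad
\al(x_\be a)+h_\al(w)\le R|\al|+2\kappa\langle\al,\be\rangle+c .
\end{equation}
Indeed, this is trivial for $\al=0$. For $\al\ne0$ the first inequality holds
when $R$ is large. If $\be$ is a positive multiple of $\al$, the second follows
from Lemma~\ref{family}. In the remaining cases
$\al(x_\be)\le R|\al|-R/c+2\kappa\langle\al,\be\rangle$, while
$\al(a)+h_\al(w)$ is polynomially bounded.

Below, $\Pi$ denotes bounds of the form $c(\Lambda\kappa)^d$, with $c,d$
independent of $\kappa$. For each $(w,a,m)\in\mathcal F_\be$ choose $l\in L$
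and an integer $1\le q\le\Pi$ such that $|l|\le\ep$ and $\bar l^{\,q}=x_\be a$.
Let $wl^{\pm1}$ be $w$ with its last label multiplied on the right by
$l^{\pm1}$. Then
$$(wl)^q\;w^{\lceil mM_\be\rceil}\;(wl^{-1})^q$$
is a loop at the vertex $1$. By \eqref{cocycle}, $b$ takes on it the value
\begin{equation}\label{three}
\sum_{j=0}^{q-1}\bar l^{\,j}b(w)+\lceil mM_\be\rceil\,x_\be a\,b(w)
+\sum_{j=1}^{q}\bar l^{\,j}b(w).
\end{equation}
Let $W$ be the concatenation of these loops over all triples of all families.
Then $b(W)$ is the sum of the vectors \eqref{three}.

Fix $\al$. The numbers $\al(\bar l^{\,j})$ lie between $0$ and $\al(x_\be a)$.
By Lemma~\ref{size}(i) and \eqref{key}, a family $\mathcal F_\be$ with
$\be\ne\al$ adds to $b_\al(W)$ a vector of norm at most
$$\Pi E_\al+\Pi M_\be e^{R|\al|+2\kappa\langle\al,\be\rangle}
=\Pi E_\al+\Pi M_\al E_\al e^{-\kappa|\al-\be|^2}.$$
For $\be=\al$, the middle terms of \eqref{three} cancel in $V_\al$ up to
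rounding. So this family adds a vector of norm at most $\Pi E_\al$. Since
$M_\al\ge e^\kappa$, we obtain
\begin{equation}\label{residue}
|b_\al(W)|\le\Pi e^{-\theta\kappa}M_\al E_\al,
\end{equation}
where $\theta>0$ is the least of $1$ and the squared distances between distinct
weights.

On the other hand, $\mathcal F_\al$ supplies at least $M_\al$ copies of loops
in the middle factors. For each of them,
$\al(x_\al a)+h_\al(w)\ge\log E_\al-T-c$. By Lemma~\ref{size}(ii), modifying
one edge in such a copy adds to $b(W)$ any prescribed vector of $V_\al$ of norm
at most $E_\al/\Pi$. These additions do not affect each other. So we can cancel
\eqref{residue} for all $\al$ at once, provided that
$e^{\theta\kappa}\ge\Pi^2$. This holds for $\kappa=d_1\log\Lambda$, if
$d_1=d_1(G)$ is large and $\ep$ is small. The length of $W$ is then at most
$\Pi e^{\kappa\Delta}\le c\Lambda^d$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{words}]
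Suppose first that $G$ has no central torus. Let $W$ be the loop of
Lemma~\ref{assembly} and $z$ its label, so that
$\log z\in\fr m+[\fr u,\fr u]$. The class of $\log z$ modulo $[\fr u,\fr u]$
has weight $0$. By Lemma~\ref{size}(i), its norm is at most $c\Lambda^d$. By
\eqref{m}, $z\equiv\exp\zeta$ modulo $[U,U]$ for some
$\zeta\in[\fr l_1,\fr l_1]$ with $|\zeta|\le c\Lambda^d$. Apply Lemma~\ref{nil}
to $\exp\zeta$ in the simply connected group with Lie algebra $\fr l_1$, taking
$\fr v_1=\fr l_1$, $g_1=e$, $\de=\ep$. It shows that at most $c\Lambda^d$
copies of $W$, with their first edges modified, form a loop $W'$ with label
$z'\in[U,U]$.

Write $h_\al=h_\al(W')$. Choose a complement $\fr v_\al$ to
$\fr u_\al\cap[\fr u,\fr u]$ in $\fr u_\al$. Let $\fr f$ be the free nilpotent
algebra on $\bigoplus\fr v_\al$ of the same step as $\fr u$, with a fixed norm.
Define a homomorphism
$$\pi:\fr f\to\fr u,\qquad \pi(x)=e^{h_\al}x\quad\text{for }x\in\fr v_\al .$$
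Each $\fr u_\be$ has a fixed basis of iterated brackets of vectors from spaces
$\fr v_{\al_1},\dots,\fr v_{\al_j}$ with $\sum\al_i=\be$. For such a bracket,
$h_\be\le\sum h_{\al_i}$. Hence every $x\in\fr u_\be$ has a preimage under
$\pi$ of norm at most $ce^{-h_\be}|x|$. By Lemma~\ref{size}(i) and the
Campbell--Hausdorff formula, $z'$ and the elements $u_\al$ of
Lemma~\ref{size}(ii) lift to elements of $\exp\fr f$ whose logarithms have norm
at most $c\Lambda^d$. The lift of $z'$ lies in the commutator subgroup, because
$\pi$ induces an isomorphism of abelianizations.

Apply Lemma~\ref{nil} in $\exp\fr f$ to these lifts and the spaces $\fr v_\al$,
with $\de=\ep m^{-d}$, where $m$ is the length of $W'$. Then apply $\pi$. We
get a relation $y_1z'\cdots y_Mz'=e$ with $M\le c\Lambda^d$. By
Lemma~\ref{size}(ii), each $y_tz'$ is the label of a copy of $W'$ with one edge
modified. Thus $\tau(\Omega_{c\ep})\le c\Lambda^d$. Rescaling $\ep$ and
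enlarging the constants gives the two bounds.

If $G$ has a central torus $K_0\ne\{e\}$, use induction on the dimension. The
group $G/K_0$ is regular whenever $G$ is. The theorem for $G/K_0$ gives an
element $g\in K_0\cap(\Omega_\ep)^n$ with $n$ bounded as required. Since
$(gB_{K_0}(\ep))^m=K_0$ for some $m\le c/\ep$, we get
$\tau(\Omega_{2\ep})\le cn/\ep$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{cones}]
Let $\Omega$ be the set of endpoints of the $C$-curves from $e$ with length in
$[\frac12,1]$. By \eqref{corr}, there is $c=c(G)$ such that, for $\de=\ep/c$,
each point of $\Omega_{3\de}$ is the endpoint of a nonconstant $C_\ep$-curve
from $e$ of length at most $2$. Since $C$ is controllable, there are $C$-curves
from $e$ of length at least $1$ which end arbitrarily close to $e$. So
$\tau(\Omega_\de)<\infty$. Theorem~\ref{words}, applied to
$\Omega_\de\subset B(2)$, bounds $n=\tau(\Omega_{2\de})$. Then
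$B(\de)\subseteq(\Omega_{3\de})^n$, and therefore
\begin{equation}\label{reach}
g\in(\Omega_{3\de})^{nq},\qquad q=\lfloor|g|/\de\rfloor+1 .
\end{equation}
This gives the required curve.
\end{proof}

\section{Quantitative controllability: lower bounds}
We need the following case of Lawson's theorem \cite{La}. Let $\Gamma$ generate
the Lie algebra of a simply connected solvable group. If $\Gamma$ lies in no
closed halfspace bounded by a subalgebra, then $\exp([0,\infty)\Gamma)$
generates the group as a semigroup.

\begin{lemma}\label{lower}
If $G$ is exceptional, there are a unit vector $x\in\fr g$ and $c_1,\ep_1>0$
with the following properties.
\begin{itemize}
\item[\rm(i)] For each $\de>0$, some closed curve of duration at least $1$ has
velocity within $\de$ of $x$.
\item[\rm(ii)] Every closed curve of positive duration with velocity $x+y(t)$,
$|y(t)|\le\ep_1$, satisfies
$\int e^{-c_1/|y(t)|}\,dt\ge\frac13$.
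\end{itemize}
\end{lemma}
\begin{proof}
Fix an epimorphism $\fr g\to\fr j$ and a minimal subalgebra $\fr g_1$ which
maps onto $\fr j$. It is solvable, since its radical also maps onto $\fr j$.
Let $x\in\fr g_1$ map to $X$. Rescaling $X$ and $Y$ together, we may assume
that $|x|=1$. By minimality, every subalgebra of codimension one in $\fr g_1$
is the preimage of a two-dimensional subalgebra of $\fr j$. All of these
contain $X$, because $\R X$ is the only $\ad S$-invariant line in $\R X+\R Y$.
So Lawson's theorem applies to any neighbourhood of $x$ in $\fr g_1$. This
gives (i).

For (ii), project the curve to the simply connected group with Lie algebra
$\fr j$. This group has trivial center, so it is a quotient of $G$. The
projection has velocity $X+u$, where $u=u_1X+u_2Y+u_3S$ and, in these
coordinates, $|u|\le c|y|\le\frac14$. Write the projection as
$\exp(\xi X+\xi_2Y)\exp(\si S)$, and translate it on the left so that
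$\max\si=0$. Then
$$\si'=u_3,\qquad \xi'=e^\si(1+u_1+\si u_2).$$
The duration is at least $1$, since otherwise $\xi'>0$ throughout. Hence
$\int e^\si dt\ge e^{-1/4}$. If $|\si||u|\le\frac14$, then
$\xi'\ge\frac12e^\si$. If $|\si||u|>\frac14$, then
$e^\si|\si||u|\le e^{\si/2}\le e^{-1/(8|u|)}$. In both cases
$$\xi'\ge\tfrac12e^\si-e^{-1/(8|u|)}.$$
Since $\int\xi'dt=0$, we get
$\int e^{-1/(8|u|)}dt\ge\frac12e^{-1/4}>\frac13$.
\end{proof}

\begin{proof}[Proof of the last assertions of Theorems~\ref{words}
and~\ref{cones}]
Put $g=\exp x$. Repeat the curve in Lemma~\ref{lower}(i) many times and rescale
time slightly, so that its duration becomes an integer. For small $\de$, its
increments over unit intervals lie in $gB(\ep)$. So $\tau(gB(\ep))<\infty$.
Conversely, if $e\in(gB(\ep))^n$, then \eqref{corr} gives a closed curve of
duration $n$ with velocity within $c\ep$ of $x$. By (ii),
$n\ge\frac13e^{c_1/(c\ep)}$.

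Now let $C$ be the cone over the closed ball of radius $\ep$ at $x$. By (i) and
\eqref{corr}, $\gR(C)$ contains a neighbourhood of $e$, so $C$ is controllable.
A closed $C_\ep$-curve can be parametrized with velocity within $3\ep$ of $x$,
and (ii) bounds its length from below.
\end{proof}

The next theorem shows that the exponents $d(G)$ in Theorem~\ref{words} are
unbounded. The idea comes from Whitney's function which is nonconstant on an
arc of critical points \cite{Wh}.

\begin{theorem}\label{large}
For every $d$ there are an integer $m$ and a compact set
$\Omega\subset\widetilde{SL}(2,\R)^m$ such that
$\ep^{-d}\le\tau(\Omega_\ep)<\infty$ for all small $\ep$.
\end{theorem}
\begin{proof}
The group $\widetilde{SL}(2,\R)$ acts on the universal cover $\R$ of the
projective line $\R/\Z$. So $G=\widetilde{SL}(2,\R)^m$ acts on $\R^m$ and
contains all translations $r_p$, $p\in\R^m$. Those with $p\in\Z^m$ are central.
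Take a parabolic element which fixes the integers and moves all other points to
the right, and let $u\in G$ be its diagonal image. Put
$\mathbf1=(1,\dots,1)$ and $z=r_{\mathbf1}$. Let $\varphi:\R^m\to\R$ be the
mean of the coordinates.

Fix $k>\max(2d,1)$. By Assouad's theorem \cite{As}, the circle $\R/\Z$ with the
metric $\dist^{1/k}$ has a bi-Lipschitz embedding $y$ into $\ker\varphi$, if
$m$ is large. We may assume that $y(0)=0$ and $|y|\le\frac1{10}$. Put
$$p(t)=t\mathbf1+y(t),\qquad\Sigma=p(\R)+\Z^m,\qquad
\Omega=\{r_pur_p^{-1}:\ p\in\Sigma\}.$$
The set $\Omega$ is compact. Distinct integer translates of $p(\R)$ are more
than $\frac12$ apart. Hence
\begin{equation}\label{whitney}
|\varphi(p)-\varphi(p')|\le c|p-p'|^k\qquad
\text{for }p,p'\in\Sigma,\ |p-p'|<\tfrac12 .
\end{equation}

Put $p_j=p(j/n)$ with $n$ large. The open semigroup generated by $\Omega_\ep$
contains $u$ and
$$\prod_{j=0}^{n-1}(r_{p_j}ur_{p_j}^{-1})\,r_{p_j-p_{j+1}}=u^nz^{-1}.$$
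Both $u$ and $u^n$ are limits of diagonal elliptic elements $g$ such that
$g^N=z$ for some $N\ge2$. So the semigroup contains $z$ and $z^{1-N}$ for some
$N\ge2$. Thus it contains $e$, and $\tau(\Omega_\ep)<\infty$.

Now let $\omega_n\cdots\omega_1=e$ with $\omega_t\in\Omega_\ep$. Consider the
periodic orbit $\theta_t=\omega_t\theta_{t-1}$ in $\R^m$, with $\theta_0$
chosen so that $|\theta_1-\theta_0|\ge1/c$. Each step
$\Delta_t=\theta_{t+1}-\theta_t$ is within $O(\ep)$ of a vector with
nonnegative coordinates whose norm is at least $\dist(\theta_t,\Sigma)^2/c$.
Call $t$ \emph{slow} if $\dist(\theta_t,\Sigma)\le c_2\sqrt\ep$. For a large
constant $c_2$ we have
$$\varphi(\Delta_t)\ge|\Delta_t|/c>0\ \text{ if $t$ is not slow},\qquad
\varphi(\Delta_t)\ge|\Delta_t|/c-c\ep\ \text{ for all }t .$$
In particular, slow moments exist. For each of them choose a nearest point of
$\Sigma$. If $p,p'$ correspond to cyclically consecutive slow moments $t<t'$,
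then
$$\varphi(p')-\varphi(p)\ge\frac1c\sum_{t\le j<t'}|\Delta_j|-c\sqrt\ep .$$
The interval containing the first step therefore gives an increment bounded
below by a positive constant. If an increment is negative, then
$|p-p'|\le c\sqrt\ep$, so by \eqref{whitney} it is at least $-c\ep^{k/2}$. The
increments sum to zero over a period. Hence $n\ge\ep^{-k/2}/c\ge\ep^{-d}$.
\end{proof}

\section{Attainable sets}
\begin{proof}[Proof of Theorem~\ref{half}]
Clearly $\gR(C)\subseteq G^+$. Fix $v\in\Int C$ with $\chi(v)=1$, so that
$G^+=H\exp([0,\infty)v)$.

Suppose that all $F_\ep$ are controllable, and let $h\in H$. Apply
Theorem~\ref{cones} to $F_\ep$ in $H$. After a change of parameter we get a
curve $\gamma:[0,t_0]\to H$ from $e$ to $h$ with velocity $p(t)+y(t)$, where
$p(t)\in F$ is a unit vector and $|y(t)|\le3\ep$. Here $t_0=O(\ep^{-d})$ if $H$
is regular, and $t_0=O(e^{c/\ep})$ otherwise, with $d,c$ as in that theorem.
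Take $a=d+2$ in the first case and $a=5c$ in the second, and let $\eta$ be the
corresponding contact function. Since $v$ is an interior point, there is
$\de=O(\eta(4\ep))$, $\de>0$, such that
$$p+y+\de v\in C\qquad\text{for }p\in F,\ |p|=1,\ y\in\fr h,\ |y|\le4\ep .$$
By the choice of $a$, we have $\de t_0=o(\ep)$. The curve
$\gamma(t)\exp(\de tv)$ has velocity
$$\Ad(\exp(-\de tv))\,(p(t)+y(t))+\de v,$$
so it is a $C$-curve for small $\ep$. Its endpoint $h\exp(\de t_0v)$ tends to
$h$. Thus $H\subseteq\gR(C)$, and $\gR(C)=G^+$.

The converse uses no assumption on contact. Let $\gR(C)=G^+$ and fix a small
$\ep>0$. Take a unit vector $p\in F$. Since $\exp(-p)\in\gR(C)$, there is a
sequence of $C$-curves from $e$, with unit speed and length at least $1$, whose
endpoints tend to $e$. Write such a curve as $\gamma(t)\exp(s(t)v)$ with
$\gamma(t)\in H$, and let $\xi(t)$ be its velocity. Along the sequence,
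$\max s=\int\chi(\xi)\,dt\to0$. The velocity of $\gamma$ is
$\Ad(\exp sv)(\xi-\chi(\xi)v)$. It is bounded. By compactness of the unit
sphere in $C$, it is within $\ep/2$ of a unit vector of $F$ outside a set of
times whose measure tends to $0$.

Cut $\gamma$ into arcs of duration between $\frac12$ and $1$. On the
exceptional set of times replace the velocity by $p$. This changes the
increment of each arc by $o(1)$, uniformly. By \eqref{corr}, changing the
velocities by at most $\ep/2$ restores these increments and moves the endpoint
to any prescribed point of a small neighbourhood of $e$. Hence $F_\ep$ is
controllable.

Finally, let $H$ be exceptional and $G=H\times\R$, with $v$ the generator of
$\R$. Take $x,c_1,\ep_1$ from Lemma~\ref{lower} for $H$. Decrease $\ep_1$ so
that $e^{-c_1/r}$ is convex on $[0,\ep_1]$, and put
$$C=\{t(x+y)+sv:\ t\ge0,\ y\in\fr h,\ y\perp x,\ |y|\le\ep_1,\
s\ge te^{-c_1/|y|}\}.$$
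This is a closed convex generating cone. Its face $F$ is the ray through $x$,
and its contact is at least $e^{-c_1/(2\ep)}$. We saw in Section~4 that all
$F_\ep$ are controllable. Suppose that $\gR(C)=G^+$. Take a $C$-curve from $e$
which ends very close to $\exp(-x)$. Continue it for a short time, with
velocity close to $v$, to a point $\exp(-x)\exp(sv)$ with $s<\frac13$. Then
follow $x$ for time $1$. The projection of the whole curve to $H$ is closed.
When parametrized with velocity $x+y(t)$, $y(t)\perp x$, it satisfies
$\int e^{-c_1/|y|}dt\le s<\frac13$. This contradicts Lemma~\ref{lower}(ii).
\end{proof}

In the following case the assumption of controllability can be dropped from
Theorem~\ref{cones}.

\begin{corollary}\label{semi}
Let $G$ be a connected semisimple Lie group with finite center. There are
$d,\ep_0>0$ such that, for every cone $C$ and every $\ep<\ep_0$, each
$g\in\gR(C)$ is the endpoint of a $C_\ep$-curve from $e$ of length at most
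$\ep^{-d}(1+|g|)$.
\end{corollary}
\begin{proof}
It suffices to construct a $C_{c\ep}$-curve, and we may assume that $g\ne e$.
If $g$ is a limit of endpoints of $C$-curves of length at most $1$, use
\eqref{corr}. Otherwise $g\in(\Omega_\ep)^n$ for some $n$, where $\Omega$ is as
in the proof of Theorem~\ref{cones}. If $n\le(1+|g|)/\ep$, we are done.

Suppose that $n$ is larger. Repeat this product indefinitely and trace its
partial products by a walk, as in Section~3. Some vertex occurs at two moments
divisible by $n$. This gives a closed walk of length $jn$ whose label $p$
satisfies $|p|\le j|g|+c$. The Iwasawa projection is Lipschitz, so the
component of $\bar p$ in $\R^r$ has norm at most $c(j|g|+1)\le c\ep jn$.
Modifying every edge, we make this component zero.

The label is now the product of a unipotent element and an element of the
compact normal subgroup with Lie algebra $\fr s_c$. By the Jacobson--Morozov
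theorem, it is a limit of elements of compact subgroups. So the open semigroup
generated by $\Omega_{c\ep}$ meets a compact subgroup, and hence contains $e$.
Theorem~\ref{words} and the argument for \eqref{reach} now give the required
curve.
\end{proof}

\end{document}
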